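\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\pf}{\noindent Proof. }
\newcommand{\qed}{\hfill $\square$\smallskip}
\newcommand{\TT}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\RR}{\mathcal R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Span}{\mathrm{Span}}
\newcommand{\gen}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Componentwise Accurate Exponentials of Triangular Toeplitz and Circulant Subgenerators with Arbitrary Jump Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
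FFT methods compute the exponential of a block-triangular block-Toeplitz subgenerator quickly, but they lose its small entries. We give randomized algorithms that compute every entry with relative error $2^{-p}$, for any pattern of nonzero rates. For a scalar triangular Toeplitz subgenerator of order $n$ whose nonzero rates lie in $[2^{-B},2^B]$, the cost is $n^{1+\eta}(p+B+\log n)^{O(1)}$ bit operations for every fixed $\eta>0$. For fixed block size and polynomially bounded norm, we show that the exponential can be applied to a nonnegative vector with $(p+\log n)^{O(1)}$ accurate matrix-vector products and almost linear additional work. If the rates also lie in $[2^{-B},2^B]$, the resulting cost is almost linear for block-circulant subgenerators with irreducible phase process. In the general block-triangular case it is $n^{3/2}$, up to a factor polynomial in $p+B+\log n$.
\end{abstract}

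\section{Introduction}
Let $U_0,\ldots,U_{n-1}$ be $m\times m$ matrices such that
\[
\TT(U)=\left[\begin{array}{cccc}
U_0 & U_1 & \ldots & U_{n-1}\\
    & U_0 & \ddots & \vdots \\
    &     & \ddots & U_1 \\
0   &     &        & U_0
\end{array}\right]
\]
is a subgenerator: its off-diagonal entries, the \emph{rates}, are nonnegative and its row sums are nonpositive. We ask whether every entry of $e^{\TT(U)}$, however small, can be computed with a small relative error at a cost close to that of an FFT. We ask the same question for the block-circulant matrix $\CC(U)$ with the same first block-row.

\subsection{Origin of the problem}
Bini, Dendievel, Latouche and Meini \cite{bdlm} met $e^{\TT(U)}$ in the Erlangian approximation of fluid queues and gave three FFT algorithms for it. They stress that these algorithms are accurate only in norm. In their experiments with $n=1024$, the componentwise relative errors exceed $10^{-4}$. The algorithms of Xue and Ye \cite{xy} and of Shao {\it et al.} \cite{shao} are componentwise accurate, but they multiply matrices by the standard rule. Their cost is at least quadratic in $n$ even when the Toeplitz structure is used. Extra precision in the FFT gives no better worst-case bound, because the entries may range over $\Theta(n\log n)$ binary orders of magnitude.

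For $m=1$ the first row of $e^{\TT(U)}$ consists of compound Poisson probabilities, and the same alternative is familiar in risk theory. Panjer's recursion \cite{panjer} is accurate and quadratic. Transform methods are fast, and are improved by exponential tilting; see Gr\"ubel and Hermesmeier \cite{gh} and Wilson and Keich \cite{wk}.

Van der Hoeven \cite{vdh} and Bui \cite{bui} use several tilts to multiply polynomials in quasi-linear time, with an error that is small relative to the Newton polygon. This gives componentwise accuracy for nearly log-concave sequences. Exponentials can be far from log-concave: the coefficients of $\exp(z+z^{n/2})$ decrease like $1/k!$ and then jump back to $1$. With a general set of jumps, such oscillations occur at all scales and along many arithmetic progressions.

The closest fast algorithms that we know for arbitrary patterns solve other problems. Deng, Mao and Zhong \cite{dmz} find in quasi-linear time the least number of coins adding up to each $k<n$. This is a $(\min,+)$ analogue of our scalar problem, in which one optimal path suffices, whereas we must add up all paths. Farfan, Ghadiri and Yang \cite{fgy} solve symmetric diagonally dominant M-matrix systems componentwise in almost linear time.

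\subsection{Main results}
We use binary floating point numbers. Throughout, the exponents of the inputs are $n^{O(1)}$ in modulus. An approximation $\wh y$ of $y\ge0$ has \emph{accuracy} $p$ if $|\wh y-y|\le2^{-p}y$ componentwise. We say that the data are \emph{$B$-bounded} if their nonzero entries have modulus in $[2^{-B},2^B]$. We always take $p\ge\log_2n$, and also $p\ge B$ when $B$-boundedness is assumed.

The block size $m$ and the number $\eta>0$ are fixed. The symbol $O^*$ hides a factor $p^{O(1)}$ whose exponent may depend on the fixed constants. An algorithm \emph{computes} $y$ at a given cost if it attains accuracy $p$ with probability at least $1-2^{-p}$ in that expected number of bit operations. Put
\[
\alpha=1+\lceil\max_j(-(U_0)_{jj})\rceil,\qquad V(z)=\alpha I+\sum_{i=0}^{n-1}U_iz^i .
\]
The coefficients of $V(z)$ are nonnegative.

\begin{theorem}\label{th:scalar}
If $m=1$ and the subgenerator $\TT(U)$ is $B$-bounded, then the first row of $e^{\TT(U)}$ can be computed at cost $O^*(n^{1+\eta})$.
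\end{theorem}

\begin{theorem}\label{th:block}
Let $\TT(U)$ be a subgenerator with $\alpha\le n^{O(1)}$, and let $b\ge0$ be a row vector. Then $be^{\TT(U)}$ can be computed with $O^*(n^{1+\eta})$ operations and $O^*(1)$ products, of accuracy $p^{O(1)}$, of a nonnegative polynomial by an entry of $V(z)$ modulo $z^n$.

If moreover $U$ is $B$-bounded, the total cost is $O^*(n^{3/2})$. It is $O^*(qn+n^{1+\eta})$ if, in addition, the support of each entry of $V(z)$ is given as a disjoint union of $q$ arithmetic progressions.
\end{theorem}

\begin{theorem}\label{th:circ}
Let $\CC(U)$ be a $B$-bounded subgenerator with $\alpha\le n^{O(1)}$, and assume that $m=1$ or that $V(1)$ is irreducible. For every row vector $b\ge0$, the vector $be^{\CC(U)}$ can be computed at cost $O^*(n^{1+\eta})$.
\end{theorem}

The vector $b$ need not be $B$-bounded. A polynomial approximation of the exponential may need $n-1$ matrix-vector products just to reach all nonzero entries, while Theorem \ref{th:block} uses polylogarithmically many when $p=O(\log n)$. Conversely, applying an exponential is at least as hard as one product (Remark \ref{rem:conv}).

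Two limits should be stated. For $m\ge2$ and an arbitrary triangular pattern we obtain the exponent $3/2$, not $1+\eta$. Also, the powers of $p$ hidden in $O^*$ are very large. These are complexity results, and we report no numerical experiments.

The main idea is probabilistic. Condition a random walk on its endpoint, however unlikely that endpoint is. The steps remain exchangeable. We deduce that all but a few of the next steps lie in a small set generated by a sample of past increments. Those steps are handled by sparse convolutions on small sets, and only the few others require a full product. A Fourier estimate shows that each set is shared by about as many positions as it has elements. The pigeonhole principle on subset sums, which underlies \cite{dmz}, enters here through dissociated sets \cite{tv}.

Sections \ref{sec:exp} and \ref{sec:fast} collect facts on nonnegative matrices and on Toeplitz products. Section \ref{sec:poly} contains the main algorithm, which applies polynomials in nonnegative Toeplitz matrices. Section \ref{sec:circ} treats block-circulant exponentials, and Section \ref{sec:tri} treats triangular ones.

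\section{The exponential of a nonnegative matrix}\label{sec:exp}
The following bounds are in the spirit of the truncation analysis of \cite{xy,shao}.

\begin{lemma}\label{lem:loop}
Let $X\ge0$ have order $D$ and $\|X\|_\infty\le a$. Then
\begin{align}
\textstyle\sum_{j>R}X^j/j!&\le2^{D-R}e^X&&\text{if }R\ge D+6a,\label{eq:tail}\\
Xe^X&\le3De^X&&\text{if }a\le1,\label{eq:der}\\
(I-X)^{-2}&\le2D(I-X)^{-1}&&\text{if }a\le1/(4D).\label{eq:res}
\end{align}
\end{lemma}

\pf
A walk of length $j$ decomposes into a simple path with $l<D$ edges and one closed walk at each of its $l+1$ vertices. The lengths of the closed walks can be chosen in $\binom jl$ ways. The closed walks of length $i$ at a vertex have total weight at most $a^i$. Hence $X^j\le\sum_{l<D}\binom jl a^{j-l}X^l$.

Substitute this in the three power series. In the first two, $X^l/l!$ is multiplied by at most $\sum_{i>R-D}a^i/i!\le2^{D-R}$ and by $(l+a)e^a\le3D$, respectively. In the third, $X^l$ is multiplied by $(l+1)(1-a)^{-l-2}\le2D$.
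\qed

Write $V$ also for $\TT(U)+\alpha I$ or $\CC(U)+\alpha I$, so that $\|V\|_\infty\le\alpha$. Put
\begin{equation}\label{eq:W}
D=nm,\qquad R=D+6\alpha+p,\qquad W=\sum_{j=0}^{2p}\frac{(V/R)^j}{j!}.
\end{equation}

\begin{proposition}\label{prop:taylor}
If $R\le2^p$, then $(1-2^{1-p})e^V\le W^R\le e^V$.
\end{proposition}

\pf
The coefficient of $V^j/j!$ in $W^R$ is the probability that $j$ balls thrown into $R$ urns leave at most $2p$ balls in each urn. For $j\le R$ it is at least $1-R/(2p+1)!\ge1-2^{-p}$. The other terms are bounded by \eqref{eq:tail}.
\qed

\section{Accurate products with Toeplitz and circulant matrices}\label{sec:fast}
Let $\RR$ be $\mathbb R[z]/(z^n)$ or $\mathbb R[z]/(z^n-1)$, and let $w(a)$ denote the coefficient of $z^a$ in $w\in\RR$. Multiplication by $w$ is the action of a triangular Toeplitz or circulant matrix on row vectors. We say that $w\ge0$ \emph{has cost} $M\ge n$ if $vw$ can be computed at cost $O^*(M)$ for every $v\ge0$ and every $p$. For a subset $S$ of an abelian group, $kS$ is the set of sums of $k$ elements of $S$, and $0S=\{0\}$.

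We use sparse convolution in the following form (Cole and Hariharan \cite{ch}; see also \cite{bfn}).

\begin{theorem}\label{th:sparse}
If two polynomials of degree at most $d$ have nonnegative $\beta$-bit integer coefficients and their product has $k\ge1$ nonzero terms, the product can be computed exactly in $k(\beta+\log d)^{O(1)}$ expected bit operations.
\end{theorem}

\subsection{Triangular Toeplitz matrices}
The first bound below uses the grouping device of Kosaraju \cite{kos}.

\begin{proposition}\label{prop:prod}
An $O(p)$-bounded $w\ge0$ in $\mathbb R[z]/(z^n)$ has cost $n^{3/2}$. If its support is given as a disjoint union of $q$ arithmetic progressions, it has cost $qn$.
\end{proposition}

\pf
Sort the nonzero entries of $v$ into bands of $Cp$ consecutive binary exponents, where $C$ is a large constant. Merge consecutive bands, in decreasing order, into $O(\sqrt n)$ groups, each of which is a single band or has at most $2\sqrt n$ entries. One FFT per group finds the outputs that the group reaches. For a single band, an FFT also gives its exact contribution to all outputs. For each output, add the contributions of the first group that reaches it and of the next group, by direct summation when the group is small. The remaining groups contribute a fraction less than $2^{-p-1}$.

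For one progression, a shift and a splitting into residue classes leave banded Toeplitz matrices without zeros in the band. Tile the bands by maximal dyadic squares. Their sides add up to $O(n\log n)$. Within a square, every output receives at least $2^{-O(p)}$ times the largest input, so an FFT with $O(p)$ bits suffices.
\qed

\subsection{Circulant matrices}
In the cyclic case, the level sets of the vectors that we shall meet have small sumsets on average, whatever the pattern.

\begin{lemma}\label{lem:levels}
Let $y\ge0$ on $\Z_n$, let $\emptyset\ne S\subset\Z_n$, and let $\lambda\ge1$ be an integer such that $y(x+a)\ge2^{-\lambda}y(x)$ for all $x\in\Z_n$ and $a\in S$. Then the sets $Y_t=\{x:2^{-t}\le y(x)<2^{1-t}\}$ satisfy
\[
\sum_{t\in\Z}|Y_t+S|=O(\lambda n\log^2n).
\]
\end{lemma}

\pf
There is $k\le\log_2n$ with $|(k+1)S|\le2|kS|$. For any $S''\subset S$, counting the pairs in $S''\times kS$ by their sum gives $g\in(k+1)S$ with $g-a\in kS$ for at least half of the $a\in S''$. Thus $S$ is a union of $O(\log n)$ sets $S'$, each satisfying $g-S'\subset kS$ for some $g\in(k+1)S$.

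Let $G_t=\{x:y(x)\ge2^{-t}\}$, so that $G_t+S\subset G_{t+\lambda}$. Both $Y_t+S'$ and $g+G_{t-1-k\lambda}$ lie in $G_{t+\lambda}$. They are disjoint, since $x+a=g+x'$ would give $x=x'+(g-a)\in G_{t-1}$. Therefore
\[
|Y_t+S'|\le|G_{t+\lambda}|-|G_{t-1-k\lambda}|,
\]
and the sum over $t$ is at most $((k+1)\lambda+1)n$.
\qed

\section{Polynomials in nonnegative Toeplitz matrices}\label{sec:poly}

\begin{theorem}\label{th:poly}
Fix $r\ge1$ and $\delta>0$. Let $w_1,\ldots,w_r\in\RR$ be nonnegative and have cost $M$. Let $F$ be a given polynomial with nonnegative coefficients and degree at most $N\le n$ in each variable. Then $F(w_1,\ldots,w_r)$ has cost $M+N^{C_r}n^{1+\delta}$, where $C_r$ depends only on $r$. The term $M$ accounts for $O^*(1)$ products by the $w_i$.
\end{theorem}

No $B$-boundedness is assumed, so the theorem can be iterated.

\begin{corollary}\label{cor:power}
If the entries of a nonnegative $m\times m$ matrix $W$ over $\RR$ have cost $M$, and $R\le n^{O(1)}$, then the entries of $W^R$ have cost $M+n^{1+\eta}$. The term $M$ accounts for $O^*(1)$ products by the entries of $W$.
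\end{corollary}

\pf
Take $r=m^2$, $\delta=\eta/2$ and $N=\lceil n^{\eta/(2C_r)}\rceil$, assuming $\eta\le1$. For $e\le N$, the entries of $W^{eN^j}$ are polynomials of degree $e$ with nonnegative coefficients in the entries of $W^{N^j}$. After enlarging $C_r$, these polynomials can be expanded in $O(N^{C_r})$ operations. Since $R$ has a bounded number of digits in base $N$, Theorem \ref{th:poly} is nested a bounded number of times.
\qed

The rest of this section proves Theorem \ref{th:poly}. Let $b\ge0$ be the input vector. If $p>n$, direct evaluation costs $O^*(1)$. We may therefore assume $C\log n\le p\le n$, with $C$ a large constant. A quantity is \emph{negligible} if it is $O(2^{-\Omega(p)})$. Factors $n^{O(1)}$ preserve negligibility, and it suffices to obtain a negligible relative error with negligible failure probability.

We round $b$, the $w_i$ and the coefficients of $F$ to $p^3$ bits and regard the rounded values as exact. This is harmless, as products by $w_i$ are only needed with accuracy $O(p^2)$. We may also suppose that none of those products fails.

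\subsection{Stages and paths}
A \emph{step of type} $i$ is an index $a$ with $w_i(a)>0$. Its \emph{lift} is
\[
\wt a=(a,\lfloor\log_2w_i(a)\rfloor,\mathbf e_i)\in\Gamma=H\times\Z_P\times\Z_P^r .
\]
Here $H=\Z_n$ in the circulant case and $H=\Z_P$ in the triangular case. The modulus $P=n^{O(1)}$ exceeds twice the absolute value of every position and exponent that occurs. The second coordinate is called the \emph{height}. Fix a constant integer $h$ with $|\Gamma|\le n^{\delta h}$, note that $|\Gamma|\le2^p$, and put
\[
q_0=p^{10},\qquad q_{s+1}=q_s^{10},\qquad Q=q_{3h},\qquad\gamma(q)=p^2/\sqrt q .
\]

We first split $F$. Let $e$ be the exponent of $w_i$ in a monomial. If $e\ge8Q$, write
\[
e=4Q(L-1)+jL+e',\qquad 0\le e'<L,
\]
where $L\ge2$ is the power of two with $4QL\le e<8QL$. Then $0\le j\le6Q$. Group together the monomials that have, for every $i$, the same $e<8Q$ or the same pair $(L,j)$. There are $O^*(1)$ groups, and we treat each one separately.

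The sum of a group is a product $F_1\cdots F_T$ of $T=O^*(1)$ \emph{stages}, in this order:
\begin{itemize}
\item for each type, either $e<8Q$ copies of $w_i$, or $2Q$ copies of each of $w_i,w_i^2,w_i^4,\ldots,w_i^{L/2}$ followed by $j$ copies of $w_i^L$;
\item one polynomial that carries the coefficients and the exponents $e'$;
\item for each type with $e\ge8Q$, $2Q$ copies of each of $w_i^{L/2},\ldots,w_i^2,w_i$.
\end{itemize}
Note that $T\le rN+1$. A stage equal to a constant or to some $w_i$ is applied directly. The other stages are called \emph{local}.

In a local stage, each variable $w_i$ that occurs has a degree bound $L_i\ge2$, which is its exponent for a power and is $L$ for the middle polynomial. The \emph{kinds} of the stage are the pairs $\kappa=(i,l)$ with $l\le L_i/2$ a power of two. There are at most $p$ kinds. For each kind we fix three disjoint families of $Q$ stages equal to $w_i^l$: a \emph{past family} before the current stage, and an \emph{exchange family} and a \emph{reference family} after it.

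Put $c_t=bF_1\cdots F_t$. A \emph{path} consists of a starting position $X_0$ and, for each stage, a monomial $w^\beta$ of that stage and $\beta_i$ ordered steps of each type $i$. Its weight is the product of $b(X_0)$, the coefficients of the monomials and the numbers $w_i(a)$. If $X_t$ denotes the position after stage $t$, then $c_t(x)$ is the total weight of the \emph{pasts}, that is, the paths up to stage $t$, with $X_t=x$.

For the analysis, fix $k$ with $c_T(k)>0$. Let $\PP$ be the distribution, proportional to weight, on the paths with $X_T=k$. The algorithm does not depend on $k$. We use two properties of $\PP$.
\begin{itemize}
\item Given $X_t$, the past and the future are independent, and the law of the past is proportional to weight.
\item Given the monomials, $\PP$ is invariant under permutations of the steps of any one type.
\end{itemize}

\subsection{The algorithm}
We construct matrices $A_t\ge0$, each bounded entrywise by the matrix of multiplication by $F_t$, with equality for direct stages. Put
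\[
v_0=b,\qquad v_t=v_{t-1}A_t,\qquad\rho_t(x)=v_t(x)/c_t(x)\in[0,1].
\]
The algorithm stores vectors $\wh v_t\ge0$ with $|\wh v_t-v_t|\le2^{-5p}c_t$. When $\wh v_t(x)>0$, let $\lambda_t(x)=\lfloor\log_2\wh v_t(x)\rfloor$.

Suppose that $A_1,\ldots,A_t$ have been constructed and that stage $t+1$ is local. Write $\wh x=(x,\lambda_t(x),0)$. By the method of Lemma \ref{lem:sample} below, a position $x$ can draw a random \emph{skeleton} $x_0,\ldots,x_t=x$. To draw a \emph{label of size} $q$, it draws a skeleton and chooses, for each kind $(i,l)$, $q$ stages $u$ uniformly and independently from the past family. The label $\Lambda$ is the list of the corresponding elements
\[
(x_u-x_{u-1},\ \lambda_u(x_u)-\lambda_{u-1}(x_{u-1}),\ l\mathbf e_i)\in\Gamma .
\]
A draw that fails, or for which these elements are undefined, gives no label. Put
\[
E=\{0\}\times[-6Np,6Np]\times\{0\},\qquad\gen\Lambda=E\cup\Lambda\cup(-\Lambda).
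\]
Algorithm \ref{alg} assigns positions to \emph{centres}. The number $J$ in it equals $N^{r+2}n^\delta$ times a sufficiently large fixed power of $p$.

\begin{algorithm}[ht]
\caption{Choice of the centres for a local stage}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The vectors $\wh v_0,\ldots,\wh v_t$ and the procedures for $A_1,\ldots,A_t$}
\Output{Centres $(x',\Omega)$, and an assignment of some positions to centres}
\BlankLine
\For{each of $p$ rounds and each $s\in\{0,3,\ldots,3h-3\}$}{
Every $x$ with $\wh v_t(x)>0$ draws a short label $\Lambda_x$ of size $q_0$ and a long label $\Lambda'_x$ of size $q_{s+2}$\;
\For{$j=0,\ldots,\lfloor\log_2n\rfloor$}{
Select each position $x'$ independently with probability $2^{-j}$\;
For each selected $x'$, put $\Omega=q_{s+1}\gen{\Lambda'_{x'}}$ and enumerate $3p^4\Omega$, giving up if it has more than $2^{j+1}J$ elements\;
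If the enumeration ends, make $(x',\Omega)$ a centre and assign to it every unassigned $x$ with $\wh x-\wh x'\in\Omega$ and $\Lambda_x\subset\Omega$\;
}}
\end{algorithm}

Let $x$ be assigned to $(x',\Omega)$. Call a step \emph{ordinary} if its lift lies in $8p^2\Omega$. A choice of monomial and steps for stage $t+1$, starting at $x$, is \emph{accepted} if
\begin{itemize}
\item at most $p$ steps of each type are not ordinary, and
\item when the lifts of the ordinary steps are added to $\wh x$, type by type and in their order, all partial sums lie in $\wh x'+2p^4\Omega$.
\end{itemize}
Nothing is accepted from an unassigned position. We define $A_{t+1}(x,y)$ as the total weight of the accepted choices leading from $x$ to $y$.

\begin{lemma}\label{lem:eval}
Let $\mathcal V$ be the sum of $|3p^4\Omega|$ over the centres. Let $y(x)=g(x)\wh v_t(x)$ with integers $0\le g(x)\le2^p$. Then $yA_{t+1}$ can be evaluated with componentwise error at most $2^{-7p}yF_{t+1}$, using $O^*(1)$ products by the $w_i$ and $O^*(N^{O(1)}\mathcal V+n)$ other operations. The exponent of $N$ depends only on $r$.
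\end{lemma}

\pf
Fix a centre. Let $\bar w_i$ be the part of $w_i$ formed by the ordinary steps. Let $G_\beta$ be the product of $\bar w^\beta$ with the part of $y$ assigned to this centre, restricted to the sequences whose lifted partial sums stay in $\wh x'+2p^4\Omega$. Write $F_{t+1}=\sum f_\beta w^\beta$. Counting the places of the steps that are not ordinary, we find that the centre contributes
\begin{equation}\label{eq:centre}
\sum_\beta f_\beta\sum_{e\le\beta,\ \max e_i\le p}\binom\beta e\,G_{\beta-e}\,(w-\bar w)^e
\end{equation}
in multi-index notation.

We compute $G_{\beta-e}\bar w^{e-j}$, for $j\le e$, exactly on $\Gamma$, one step at a time. A value $u$ at height $\lambda$ represents $2^\lambda u$. The lifted steps then have weights in $[1,2)$, so all values have $O^*(N)$ bits. All supports lie in $\wh x'+3p^4\Omega$, and Theorem \ref{th:sparse} applies after Kronecker substitution.

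Expanding \eqref{eq:centre} and summing over the centres gives
\[
yA_{t+1}=\sum_{\max j_i\le p}(H_j^+-H_j^-)\,w^j,\qquad H_j^\pm\ge0,
\]
where the $H_j^\pm$ are obtained by additions of nonnegative numbers. There are $(p+1)^r$ indices $j$, and $H_j^\pm w^j\le(2N+1)^{rp}yF_{t+1}\le2^{p^2}yF_{t+1}$. So it suffices to compute each $H_j^\pm w^j$ with accuracy $2p^2$.
\qed

Taking $g=1$, and replacing negative results by zero, gives $\wh v_{t+1}$. The errors, relative to $c_t$, add up over the stages and stay below $2^{-5p}$.

Put $\theta=1/(2T)$. A position $x$ is \emph{strong} if $\rho_t(x)\ge\theta$. The next construction is a form of precision sampling \cite{ako}.

\begin{lemma}\label{lem:sample}
Skeletons for all positions can be drawn with $O^*(1)$ evaluations of $A_1,\ldots,A_t$, so that the following holds for every strong $x$. Except with negligible probability, the result is a skeleton with $\rho_u(x_u)\ge2^{-p}$ for all $u\le t$. Each such skeleton is drawn with at most $2/\theta$ times its probability under $\PP(\cdot\mid X_t=x)$.
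\end{lemma}

\pf
For a stage $u$ and a position $y$ with $\rho_u(y)\ge2^{-p}$, let $\pi(x)=v_{u-1}(x)A_u(x,y)/v_u(y)$. We sample approximately from $\pi$, for all $y$ at once. Put $\sigma=(pT)^{-2}$ and $K=\sigma^{-2}$.

In one trial, let $g(x)=\lfloor2^p/\zeta_x\rfloor$, with $\zeta_x$ independent and uniform in $\{1,\ldots,2^p\}$. With $O(p)$ evaluations of $A_u$ we obtain, within $1$, the sum $\sum_xg(x)\pi(x)$ and its two parts according to each binary digit of $x$. The trial succeeds if the sum is at least $K$ and, for every digit, one part is at most $\sigma K$. It then returns the index spelled by the larger parts.

If $x$ is returned, then $g(x)\pi(x)\ge(1-O(p\sigma))K$. This has probability at most $(1+O(p\sigma))\pi(x)/K$. Conversely, $x$ is returned if $g(x)\pi(x)\ge K+1$ and the other terms add up to at most $\sigma K-1$. These two events are independent. The first has probability at least $\pi(x)/(K+2)-2^{-p}$. The second has probability $1-O(p\sigma)$, since $\EE g\le p$. So a trial succeeds with probability at least $(1-O(p\sigma))/K$.

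We keep the first success among $pK$ trials. It exists except with negligible probability, and it equals $x$ with probability at most $(1+O(p\sigma))\pi(x)$. We do this independently for each stage and follow the predecessors back from $x$. The factors $1+O(p\sigma)$ multiply to at most $2$.

With the exact distributions $\pi$, a skeleton would have probability $b(x_0)\prod_uA_u(x_{u-1},x_u)/v_t(x)$. This is at most $1/\theta$ times its conditional $\PP$-probability. The skeletons passing at time $u$ through a position with $\rho_u<2^{-p}$ would have total probability at most $2^{-p}c_t(x)/v_t(x)\le2^{-p}/\theta$. Comparing the two chains up to the first such position proves the lemma.
\qed

We can now bound the cost. The set $3p^4\Omega$ is enumerated by adding $\gen{\Lambda'}$ repeatedly. The successive sets increase, so this takes $O^*(N)$ operations per element allowed. The positions to assign and the ordinary steps are found by scanning $\Omega$ and $8p^2\Omega$. The expected sum of the allowances $2^{j+1}J$ is $O^*(nJ)$, which also bounds $\EE\mathcal V$. Every $A_u$ is evaluated $O^*(1)$ times. Hence the cost is as stated in Theorem \ref{th:poly}. It remains to show that $\rho_T(k)$ is close to $1$.

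\subsection{Properties of the labels}
Until the last paragraph of Section \ref{sec:err}, we condition on the construction of $A_1,\ldots,A_t$. The new random choices of the algorithm are independent of the path.

For a list $D$ in $\Gamma$, let $\Span(D)$ be the set of its combinations with coefficients in $\{-1,0,1\}$. A \emph{test set} is a set $\Span(D)$ with $|D|\le p$. A \emph{test} is the indicator of a test set, or a function $\|\chi(\cdot)\|$, where $\chi:\Gamma\to\mathbb R/\Z$ is a homomorphism and $\|\cdot\|$ is the distance to the nearest integer. There are at most $2^{p^2+1}$ tests. We identify a list with its empirical distribution, and call two distributions \emph{$\gamma$-close} if the means of every test differ by at most $\gamma$.

\begin{lemma}\label{lem:close}
Except with negligible probability, two prescribed disjoint sublists of an exchangeable list, each with at least $q$ members, are $\gamma(q)$-close. The same holds for $q$ independent samples and their distribution. If a list is $\gamma$-close to $\mu$, it has a sublist $D$ with $|D|\le p$ and $\mu(\Span(D))\ge1-\gamma$.
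\end{lemma}

\pf
By Hoeffding's inequality \cite{hoef}, the mean of at least $q$ samples in $[0,1]$, drawn with or without replacement, deviates by more than $\gamma(q)/2$ from the population mean with probability at most $2e^{-p^4/2}$. Condition on the unordered union of the two sublists, and sum over the tests.

For the last claim, take a maximal sublist $D$ whose subset sums are distinct. Then $2^{|D|}\le|\Gamma|\le2^p$, and by maximality $\Span(D)$ contains the whole list.
\qed

The \emph{increment} of a stage is the sum of the lifts of its steps. The increments of the stages of one kind are exchangeable. Let $\mu_\kappa$ be the empirical distribution of the increments in the reference family of kind $\kappa$, and let $\mu=(\mu_\kappa)$.

Define the lifted position $\wt X_u=(X_u,\lambda,0)$ as follows. The height $\lambda$ is the sum of the heights of the steps so far, plus $\lfloor\log_2\rfloor$ of the product of $b(X_0)$ and the coefficients so far. Call $\wt X_u$ \emph{tight} if $|\lambda-\log_2c_u(X_u)|\le Np$. The height is within $rN+1$ of the logarithm of the weight of the past. There are at most $n^{1+rN}(N+1)^r\le2^{Np/4}$ pasts, so those of weight below $2^{-Np/2}c_u(X_u)$ have negligible probability. Hence $\wt X_u$ is tight except with negligible probability.

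A past is \emph{$\mu$-good} if $\wt X_0,\ldots,\wt X_t$ are tight and the increments of each past family are $\gamma(Q)$-close to $\mu_\kappa$. The probability that the past is not $\mu$-good has a negligible bound $\varepsilon_0$. Call a pair $(x,\mu)$ \emph{typical} if a past drawn from $\PP(\cdot\mid X_t=x)$ is $\mu$-good with probability at least $1-\sqrt{\varepsilon_0}$. The past and $\mu$ are independent given $X_t$. So, by Markov's inequality, $(X_t,\mu)$ is typical except with negligible probability.

Finally, let $\Sigma_s$ be the set of $\chi$ for which $\|\chi\|$ has $\mu_\kappa$-mean at most $2\gamma(q_s)$ for all $\kappa$, and put $\nu_s=|\Gamma|/|\Sigma_s|$. Since $1\le\nu_0\le\cdots\le\nu_{3h}\le n^{\delta h}$, there is $s=s(\mu)\in\{0,3,\ldots,3h-3\}$ with
\begin{equation}\label{eq:scale}
\nu_{s+3}\le n^\delta\nu_s .
\end{equation}

\begin{lemma}\label{lem:label}
Let $x$ be strong, let $(x,\mu)$ be typical, and let $\Lambda$ be a label of size $q\le Q$ drawn by $x$. The following hold up to negligible probabilities.
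\begin{itemize}
\item[(a)] For each $\kappa$, the set $2p\gen\Lambda$ contains a test set of $\mu_\kappa$-measure at least $1-2\gamma(q)$.
\item[(b)] Let $S_\kappa$ be test sets with $\mu_\kappa(S_\kappa)\ge1-\beta$, chosen independently of the stages selected for $\Lambda$. Then $\Lambda\subset E+\bigcup S_\kappa$ with probability at least $1-pq(\beta+\gamma(Q))$.
\item[(c)] If $q=q_{s+2}$ with $s\le3h-3$, then $|q\gen\Lambda|=O^*(N\nu_{s+3})$ with probability at least $0.9$.
\end{itemize}
\end{lemma}

\pf
By Lemma \ref{lem:sample} and typicality, we may assume that the skeleton is that of a $\mu$-good past and that $\rho_u\ge2^{-p}$ along it. Fix such a past. Its heights differ from the numbers $\lambda_u(x_u)$ by at most $3Np$. Let $\Lambda^0$ be the list of its increments at the selected stages. Corresponding members of $\Lambda$ and $\Lambda^0$ differ by an element of $E$. The members of $\Lambda^0$ of kind $\kappa$ are independent samples from a distribution $\gamma(Q)$-close to $\mu_\kappa$. This gives (b), and (a) follows from Lemma \ref{lem:close}.

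For (c), choose $\chi$ uniformly in $\Sigma_{s+3}$. Then
\[
\EE\sum_{g\in\Lambda^0}\|\chi(g)\|\le3pq\,\gamma(q_{s+3})=3p^3q^{-4}\le\frac1{120q}.
\]
So, with probability at least $0.9$, the sum is at most $1/(6q)$ for at least half of the $\chi\in\Sigma_{s+3}$. For these $\chi$ we have $\|\chi\|\le1/6$ on $S=q(\{0\}\cup\pm\Lambda^0)$, and hence $|\sum_{g\in S}e^{2\pi\mathrm i\chi(g)}|\ge|S|/2$. Parseval's identity gives $|\Sigma_{s+3}||S|^2/8\le|\Gamma||S|$, that is, $|S|\le8\nu_{s+3}$. Finally, $q\gen\Lambda\subset S+qE$ and $|qE|=O^*(N)$.
\qed

\subsection{Error analysis}\label{sec:err}
Let $d_t=1-\EE\rho_t(X_t)$ be the fraction of $c_T(k)$ lost in the first $t$ stages. Then $d_0=0$, $d_T=1-\rho_T(k)$, and
\begin{equation}\label{eq:weak}
\PP(X_t\text{ is not strong})\le d_t/(1-\theta)\le2d_t .
\end{equation}
We first show that assigned positions lose almost nothing. The argument follows the proof of Ottaviani's maximal inequality.

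\begin{lemma}\label{lem:accept}
The probability that $X_t$ is strong and assigned, but stage $t+1$ of the path is not accepted, is negligible.
\end{lemma}

\pf
Consider one of the $O(p)$ short labels $\Lambda$ of $X_t$. We work on the event that $X_t$ is strong and this label exists. Put $S=2p\gen\Lambda$, a symmetric set containing $0$. By Lemma \ref{lem:label}(a), the event $\mathcal B$ that $\mu_\kappa(S)<1-1/(8p)$ for some $\kappa$ has negligible probability.

Fix a type $i$. Let $\mathcal F_j$ be generated by $X_t$, $\Lambda$, the monomial of stage $t+1$ and its first $j$ steps of type $i$. Call $j$ \emph{regular} if $\PP(\mathcal B\mid\mathcal F_j)\le1/(8p)$. By Markov's inequality, all $j$ are regular except with negligible probability.

Given $\mathcal F_j$, the lifted sum of $l$ unexposed steps of type $i$ has the same law as an increment in the reference family of kind $(i,l)$. If $j$ is regular, it therefore lies outside $S$ with probability at most $1/(4p)$. The remaining steps of type $i$ in the stage split into at most $p$ blocks whose lengths are powers of two not exceeding $L_i/2$. So their lifted sum $Z_j$ satisfies
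\[
\PP(Z_j\in pS\mid\mathcal F_j)\ge3/4\qquad\text{for regular }j .
\]

Let $\tau_0=0$. Let $\tau_{l+1}$ be the first $j>\tau_l$ with $Z_{\tau_l}-Z_j\notin2pS$, if there is one, and call step $\tau_{l+1}$ a \emph{break}. These are stopping times. If $\tau_{l+1}$ exists, then $Z_{\tau_l}$ and $Z_{\tau_{l+1}}$ cannot both lie in $pS$. Hence, when $\tau_l$ is regular,
\[
\tfrac34\,\PP(\tau_{l+1}\text{ exists and is regular}\mid\mathcal F_{\tau_l})\le\tfrac14 .
\]
Thus, except with negligible probability, there are fewer than $p$ breaks for every type and every short label.

Suppose that this is so, and that $X_t$ was assigned to $(x',\Omega)$ through $\Lambda$. Then $S\subset2p\Omega$. A step that is not a break has its lift in $4pS\subset8p^2\Omega$, and is ordinary. A partial sum of the ordinary steps of one type consists of at most $p$ runs, each with sum in $4p^2\Omega$, and at most $p$ ordinary breaks. It therefore lies in $12p^3\Omega$. Since $12r\le p$ and $\wh X_t-\wh x'\in\Omega$, the stage is accepted.
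\qed

Next we show that few strong positions remain unassigned. Exchanging stages between the past and the future produces many positions, each of which is likely to be a suitable centre for $X_t$.

\begin{lemma}\label{lem:cover}
The probability that $X_t$ is strong and unassigned is at most $6\theta d_t$ plus a negligible quantity.
\end{lemma}

\pf
\emph{The exchange.} Condition on $\mu$, and let $s=s(\mu)$. Let $I$ be an index set with $q_s$ indices of each kind. Give an index of kind $(i,l)$ the degree $l\mathbf e_i$. The sum $\sum_j\xi_j\deg j$ takes at most $(N+1)^r$ values for $\xi\in\{0,1\}^I$. Let $\Xi$ be a largest set of vectors $\xi$ on which it is constant, so that $|\Xi|\ge2^{|I|}(N+1)^{-r}$.

Draw $\xi$ uniformly from $\Xi$. For the indices $j\in I$ choose distinct stages of the right kinds uniformly at random, from the past family if $\xi_j=1$ and from the exchange family if $\xi_j=0$. Let $y_j$ be their increments, and put
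\[
g_0=\wt X_t-\sum_j\xi_jy_j,\qquad\omega=(g_0,(y_j)_{j\in I},\mu).
\]
The number of past steps of each type outside the chosen stages does not depend on $\xi\in\Xi$. So any two choices of $\xi$ and of the stages are related by a permutation of steps within types. This permutation matches the chosen stages, maps the rest of the past onto the rest of the past, and fixes the reference families. Hence $\xi$ is uniform on $\Xi$ given $\omega$.

Let $\xi'$ be an independent copy of $\xi$, let $\wt X'=g_0+\sum\xi'_jy_j$, and let $X'$ be its position. Then $(\wt X',\omega)$ has the same law as $(\wt X_t,\omega)$.

\emph{Good outcomes.} Consider three conditions on $\omega$.
\begin{itemize}
\item[(G1)] The $y_j$ of each kind $\kappa$ are $\gamma(q_s)$-close to $\mu_\kappa$. Given $\omega$, with probability at least $1-\theta/2$, $\wt X'$ is tight and $(X',\mu)$ is typical.
\item[(G2)] If $\Phi$ consists of $q_{s+1}$ independent samples from each $\mu_\kappa$, then with probability at least $0.99$ every $y_j$ is a signed sum of at most $p$ members of $\Phi$.
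\item[(G3)] The number $a(\omega)=\PP(X'\text{ is strong}\mid\omega)$ is at least $\theta$.
\end{itemize}
Condition (G1) fails with negligible probability, by Lemma \ref{lem:close} and Markov's inequality.

For (G2), fix a path whose past and exchange families are $\gamma(Q)$-close to $\mu$. The other paths have negligible probability. Each $y_j$ is uniform in its family. By Lemma \ref{lem:close} applied to $\Phi$, the probability that some $y_j$ is not such a signed sum is at most $2pq_s\gamma(q_{s+1})$ plus a negligible term, which is less than $1/400$. Thus, given the path, (G2) fails with probability at most $1/4$.

For (G3), inequality \eqref{eq:weak} gives
\[
\PP(X_t\text{ is strong},\ a(\omega)<\theta)=\EE[a\mathbf 1_{a<\theta}]\le2\theta\,\EE[1-a]\le4\theta d_t .
\]

Call a strong $x$ \emph{served} if some outcome of positive probability has $X_t=x$, $\wt X_t$ tight, $(x,\mu)$ typical, and satisfies (G1)--(G3). The estimates above show that $\frac34\PP(X_t\text{ is strong and not served})$ is at most $4\theta d_t$ plus a negligible term. It remains to prove that each round assigns a served $x$ with probability at least $1/6$.

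\emph{Many possible centres.} Fix an outcome showing that $x$ is served. By Fourier inversion, as in Hal\'asz \cite{halasz}, for every $g\in\Gamma$,
\[
\PP(\wt X'=g\mid\omega)\le\frac{(N+1)^r}{|\Gamma|}\sum_\chi\prod_{j\in I}|\cos\pi\chi(y_j)| .
\]
If $\chi\notin\Sigma_s$, then by (G1) the mean of $\|\chi(y_j)\|$ over some kind exceeds $\gamma(q_s)$. Hence $\sum_j\|\chi(y_j)\|^2\ge p^4$, and the product is at most $e^{-p^4}\le1/|\Gamma|$. So the right-hand side is at most $2(N+1)^r/\nu_s$.

Let $\mathcal X$ be the set of strong positions $x'$, with $(x',\mu)$ typical, that have a tight lift among the possible values of $\wt X'$. A position has at most $2Np+1$ tight lifts. By (G1) and (G3),
\begin{equation}\label{eq:many}
|\mathcal X|\ge\frac{\theta\,\nu_s}{4(N+1)^r(2Np+1)} .
\end{equation}

\emph{One round.} Consider the pass of Algorithm \ref{alg} with this value of $s$. Let $x'\in\mathcal X$, let $\Lambda'$ be its long label, and let $\Omega=q_{s+1}\gen{\Lambda'}$. We check the three requirements of the algorithm.

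First, take $\Phi$ as in (G2), independent of $\Lambda'$. By Lemma \ref{lem:label}(a), $\Phi\subset2p\gen{\Lambda'}$ except with probability $2pq_{s+1}\gamma(q_{s+2})$ plus a negligible term. So, with probability at least $0.98$, all $y_j$ lie in $2p^2\gen{\Lambda'}$. By tightness, $\wh x-\wh x'\in\sum(\xi_j-\xi'_j)y_j+E$ for some $\xi'$. It follows that $\wh x-\wh x'\in(2p^3q_s+1)\gen{\Lambda'}\subset\Omega$.

Second, apply Lemma \ref{lem:label}(b) to $\Lambda_x$, with the test sets given by part (a) for $\Lambda'$. It shows that $\Lambda_x\subset\Omega$ with probability at least $0.99$.

Third, $3p^4\Omega\subset q_{s+2}\gen{\Lambda'}$. By Lemma \ref{lem:label}(c), \eqref{eq:scale}, \eqref{eq:many} and the choice of $J$, we have $|3p^4\Omega|\le J|\mathcal X|$ with probability at least $0.89$.

Each $x'\in\mathcal X$ thus meets all three requirements with probability at least $3/4$. By Markov's inequality, at least half of $\mathcal X$ meets them with probability at least $1/2$. No independence between the labels of different $x'$ is needed here. For $j=\lfloor\log_2|\mathcal X|\rfloor$, one of these positions is selected with probability at least $1-e^{-1/2}>1/3$. Its enumeration ends, and $x$ is assigned.
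\qed

We can now finish the proof of Theorem \ref{th:poly}. For a direct stage, $d_{t+1}=d_t$. For a local stage,
\[
d_{t+1}-d_t=\EE\big[\rho_t(X_t)\,\mathbf 1\{\text{stage $t+1$ is not accepted}\}\big].
\]
By \eqref{eq:weak}, the positions that are not strong contribute at most $2\theta d_t$. Averaging over the choices of the algorithm and using Lemmas \ref{lem:accept} and \ref{lem:cover}, we get $\EE d_{t+1}\le(1+8\theta)\EE d_t$ plus a negligible term. Since $(1+8\theta)^T\le e^4$, the quantity $\EE d_T$ is negligible. Markov's inequality and a union bound over $k$ show that $\wh v_T$ has negligible relative error in all components, except with negligible probability. If $c_T(k)=0$, then $\wh v_T(k)=0$. \qed

\section{The exponential of a block-circulant matrix}\label{sec:circ}
We prove Theorem \ref{th:circ}. As before, assume $C\log n\le p\le n$. For $p>n$, direct evaluation of $W^R$ costs $O^*(1)$. Let $W$ be as in \eqref{eq:W}, and put
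\[
Z=2^{-3p}V/R,\qquad W'=(I-Z)^{-1}W .
\]
By \eqref{eq:der}, $W\le W'\le(1-3D2^{-3p})^{-1}e^{V/R}$. With Proposition \ref{prop:taylor}, this shows that $(W')^R$ approximates $e^V$ with relative error $O(2^{-p})$ in every entry. In view of Corollary \ref{cor:power}, it suffices to prove the next proposition and multiply by $e^{-\alpha}$. The factor $(I-Z)^{-1}$ is there to make Lemma \ref{lem:levels} applicable.

\begin{proposition}
The entries of $W'$ have cost $n$.
\end{proposition}

\pf
Let $v\ge0$ be a row vector, let $p'\ge p$ be the required accuracy, and put $y=v(I-Z)^{-1}$. Then $yZ\le y$, and the nonzero entries of $Z$ are at least $2^{-O(p)}$.

Let $S\ne\emptyset$ be the support of the $(i,j)$ entry of $V(z)$. By irreducibility, a sequence of fewer than $m$ transitions leads from phase $j$ back to phase $i$, with some total displacement $g$. Hence $y(x+a+g,i)\ge2^{-O(p)}y(x,i)$ for $a\in S$. Lemma \ref{lem:levels}, applied to $S+g$, shows that the level sets $Y_{t,i}$ of $y(\cdot,i)$ satisfy
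\begin{equation}\label{eq:sumlevels}
\sum_t|Y_{t,i}+S|=O^*(n).
\end{equation}

We compute $y$ from its large entries to its small ones, as in the threshold decay method of Ghadiri, Nguyen and Yang \cite{gny}. Start with $\wh y=0$ and residual $e=v$. In round $t$, a coordinate is \emph{active} if its residual is at least $2^{-t}$. The residual of an active coordinate with $\wh y\ge2^{2p'-t}$ is discarded. The other active residuals form a vector $f$, and we set
\[
\wh y\leftarrow\wh y+f,\qquad e\leftarrow e-f+fZ .
\]
Rounds without active coordinates are skipped by means of a priority queue. The column sums of $Z$ are at most $1/4$, so $\max e\le4\cdot2^{-t}$ at the start of round $t$.

If $e_0$ is the sum of the discarded residuals, then $y=\wh y+(e+e_0)(I-Z)^{-1}$. Summing a geometric series gives $e_0\le2^{3-2p'}y$. By \eqref{eq:res},
\[
e_0(I-Z)^{-1}\le2D\,2^{3-2p'}y\le2^{-p'}y .
\]
Errors from rounding downwards to $p'^{O(1)}$ bits are bounded in the same way. It follows that every coordinate of $f$ in round $t$ satisfies $2^{-t}\le y\le2^{2p'+2-t}$.

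Thus each coordinate enters $f$ only $O(p')$ times, and the process ends with $e=0$. Moreover, $f$ is supported on $O(p')$ consecutive level sets, and its nonzero entries are within a factor $4$ of each other. By Theorem \ref{th:sparse} and \eqref{eq:sumlevels}, all products $fZ$ together cost $np'^{O(1)}$.

It remains to form $yW=\sum_{j\le2p}2^{3pj}yZ^j/j!$. Compute $\wh y$ with accuracy $p''=p'+7p^2$. To pass from $yZ^j$ to $yZ^{j+1}$, split the vector according to the level sets of $\wh y$. Truncate each part to fixed point, with error at most $2^{-p''}\wh y$, and use Theorem \ref{th:sparse} and \eqref{eq:sumlevels} again. Since $yZ\le y$, the parts have $O(p'')$ bits and the error in $yZ^j$ is $O(p2^{-p''})y$. Since $yW\ge y$, the result has accuracy $p'$.
\qed

\section{The exponential of a block-triangular block-Toeplitz matrix}\label{sec:tri}
Again we may assume $C\log n\le p\le n$.

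\subsection{Reduction to matrix-vector products}
We prove Theorem \ref{th:block}. By Horner's rule, the matrix $W$ of \eqref{eq:W} is applied to a vector with $O(p)$ products by entries of $V(z)$, without subtractions. Corollary \ref{cor:power} and Proposition \ref{prop:taylor} then give $be^{\TT(U)}=e^{-\alpha}be^V$ with $O^*(1)$ such products and $O^*(n^{1+\eta})$ further operations. The bounds for $B$-bounded data follow from Proposition \ref{prop:prod}. \qed

\begin{remark}\label{rem:conv}\rm
The reduction has a converse. Let $v,w\ge0$ have degree less than $n$, with $w$ scaled so that its coefficients add up to at most $1$. The polynomial $z^{2n}w-1$ defines a scalar subgenerator of order $4n$, and
\[
v\exp(z^{2n}w-1)=e^{-1}(v+z^{2n}vw)\bmod z^{4n}.
\]
So, for fixed $m$ and polynomially bounded norm, applying triangular exponentials to arbitrary nonnegative vectors and performing one Toeplitz product, both with componentwise accuracy, have the same complexity exponent in $n$.
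\end{remark}

\subsection{Method based on $\epsilon$-circulant matrices}
We prove Theorem \ref{th:scalar}. We use the $\epsilon$-circulant approximation of \cite{bini,bdlm}, with a different, exponentially small $\epsilon$ for each scale of jumps.

Write $\sum_{j\ge1}U_jz^j=\sum_su_s(z)$, where $s<n$ runs over the powers of two and $u_s$ contains the terms with $s\le j<2s$. We multiply the factors $e^{u_s}$ in decreasing order of $s$, and multiply by $e^{U_0}$ at the end.

Suppose that $y=\exp(\sum_{s'>s}u_{s'})\bmod z^n$ is known, and let $ye^{u_s}=\sum_{k\ge0}c_kz^k$. Define $\rho>0$ by $\rho^s=2^{-B}/n$. Then $\sum_{j\ge s}U_j\rho^j\le1$, so that $c_k\le e\rho^{-k}$ for all $k$. If $k<n$ and $c_k\ne0$, then $c_k$ contains a term with $l\le k/s$ jumps. Hence
\[
c_k\ge2^{-Bl}/l!\ge\rho^{sl}\ge\rho^n .
\]
This lower bound is the reason for treating the large jumps first.

Put $\vartheta=2^{-p/s}\rho^3$ and $\epsilon=\vartheta^n$. The coefficient of $z^k$ in
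\begin{equation}\label{eq:eps}
y(\vartheta z)\exp(u_s(\vartheta z))\bmod(z^n-1)
\end{equation}
equals $\vartheta^k(c_k+\sum_{i\ge1}\epsilon^ic_{k+in})$. Since $\epsilon\rho^{-n}\le2^{-p}\rho^{2n}$,
\[
\sum_{i\ge1}\epsilon^ic_{k+in}\le2e\,2^{-p}\rho^{2n-k}\le6\cdot2^{-p}\rho^n .
\]
So an accurate value of \eqref{eq:eps} gives every nonzero $c_k$, $k<n$, with relative error $O(2^{-p})$. The zero coefficients are recognized by comparison with $\rho^n/2$.

The nonzero coefficients of $u_s(\vartheta z)$ are at least $2^{-B}\vartheta^{2s}=2^{-O(p)}$, and they add up to at most $1$. By \eqref{eq:der}, rounding them down to $O(p)$ bits changes each entry of the circulant exponential by a relative amount $O(2^{-p})$. Theorem \ref{th:circ}, applied to the subgenerator defined by $u_s(\vartheta z)-1$, computes \eqref{eq:eps} at cost $O^*(n^{1+\eta})$.

There are $O(\log n)$ scales, and their relative errors and failure probabilities add up. Running the method with $2p$ in place of $p$ proves the theorem. \qed

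The last proof uses the commutativity of the factors $e^{u_s}$, which fails for blocks. Remark \ref{rem:conv} concerns arbitrary vectors and does not apply to the first block-row. It remains open whether, for $m\ge2$ and an arbitrary $B$-bounded pattern, the first block-row of $e^{\TT(U)}$ can be computed in almost linear time.

\end{document}
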